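\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\noindent{\LARGE The local linear estimator under censoring attains the optimal almost sure uniform rate for every design\par}
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Bouhadjera, Ould Sa\"id and Remita gave an almost sure uniform rate for the local linear estimator with right censored responses, assuming a smooth positive design density. We study the same estimator, without trimming or regularization, when the design is any law whose support contains the interval of estimation. For H\"older smoothness $1\le\nu\le2$ we prove an almost sure bound which is uniform in the bandwidth and whose constant does not depend on the design. With a bandwidth computed from the covariates, the resulting rate is optimal for each design, logarithmic factor included: no estimator has a smaller almost sure order for all regression functions of the class. For $\nu<1$ and densities bounded from below, the worst-case bias exponent is $(3\nu-1)/2$ rather than $\nu$. The upper bound and its optimality extend to local polynomials of degree $p$ with $p\le\nu\le p+1$.

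\medskip
\noindent{\bf Key Words:} almost sure rate; arbitrary design; censored data; individual lower bound; Kaplan--Meier estimator; local linear estimation.

\section{Introduction}

Local linear smoothing is called design-adaptive, after Fan (1992), because its leading bias does not involve the density of the covariate. The uniform convergence theorems for it nevertheless assume that such a density exists and is well behaved; see Dony, Einmahl and Mason (2006). For right censored responses, Guessoum and Ould Sa\"id (2008) obtained a uniform rate for the kernel estimator, and Maillot and Viallon (2009) proved an exact law of the logarithm for it, uniformly in the bandwidth, when the density is continuous and positive. Bouzebda and El-hadjali (2020) gave rates for the kernel estimator in terms of an intrinsic dimension of the design. Our starting point is Theorem 1 of Bouhadjera, Ould Sa\"id and Remita (2020), according to which the local linear estimator satisfies
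\begin{equation}\label{old}
\sup_{x\in\CC}|\widehat\mu(x)-\mu(x)|=O(h^\nu)+O_{a.s.}\Big(\sqrt{\frac{\log n}{nh}}\Big).
\end{equation}
There the design density is continuously differentiable and positive on the compact set $\CC$, the conditional moments of the response are continuously differentiable, and $|\mu(x)-\mu(y)|\le L|x-y|^\nu$, so that in effect $\nu\le1$.

Irregular designs have been studied mostly for complete data. Hall {\it et al.} (1997) considered local linear smoothing at a zero of the density. Spatially varying uniform rates, carrying a factor $\log n$, were obtained by Ga\"iffas (2009) for densities with zeros, and by Schmidt-Hieber and Zamolodtchikov (2024) for Lipschitz least squares under a doubling condition. Bettinger, Portier and Saumard (2026) treat local averages under a minimal mass condition. The local linear fit itself can be unstable when the design is sparse or clustered, and the usual remedy is to modify it (Seifert and Gasser (1996)).

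We show that for $1\le\nu\le2$ no modification is needed, whatever the design. We replace (\ref{old}) by a bound which holds for designs with atoms, singular parts, or zeros of any order. We then prove that, for each design, no estimator improves on the resulting almost sure rate. As far as we know, these statements are new for uncensored data too. The difficulty is that neither the condition number of the local design matrix nor the sum of the absolute values of the smoothing weights stays bounded, while the usual treatment of the bias, the noise and the Kaplan--Meier error relies on such bounds.

Section 2 defines the estimator. Section 3 contains the assumptions, the results and the outline of the main proof. Rates for particular designs are computed in Section 4, and the proofs are in Section 5.

\section{Model and estimators}

Let $(X_i,Z_i,C_i)$, $i\ge1$, be independent copies of $(X,Z,C)$. The covariate $X$ is real, with law $P$, which we call the design. The lifetime $Z\ge0$ has regression function $\mu(x)=\E[Z|X=x]$, and the censoring time $C\ge0$ has distribution function $G=1-\Gb$. We observe $X_i$, $Y_i=\min(Z_i,C_i)$ and $\delta_i=\one_{\{Z_i\le C_i\}}$ for $i\le n$.

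Put $R(t)=\#\{i\le n:Y_i\ge t\}$ and $\mathcal N(I)=\#\{i\le n:Y_i\in I,\ \delta_i=0\}$. The Kaplan--Meier estimator of $\Gb$ is $\Gb_n(t)=\prod_{u\le t}(1-\mathcal N(\{u\})/R(u))$, the product being over the distinct censored times. The synthetic responses of Koul, Susarla and Van Ryzin (1981), with known and with estimated $G$, are
\[
Z_i^\star=\frac{\delta_iY_i}{\Gb(Y_i-)},\qquad \widehat Z_i^\star=\frac{\delta_iY_i}{\Gb_n(Y_i-)}.
\]
The left limit keeps the denominator positive at the largest observation.

Fix an integer $p\ge0$ and let $\Pi$ be the space of polynomials of degree at most $p$. For a kernel $K$, a bandwidth $h$ and a point $x$, write $K_i=K((X_i-x)/h)$. Given $z\in\mathbb R^n$, let $\pi_z$ minimize
\begin{equation}\label{ls}
\sum_{i=1}^nK_i\,(z_i-\pi(X_i))^2,\qquad\pi\in\Pi,
\end{equation}
and put $\LL_{x,h}(z)=\pi_z(x)$, or $0$ if the minimizer is not unique. The estimator is
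\[
\widehat\mu_h(x)=\LL_{x,h}(\widehat Z_1^\star,\dots,\widehat Z_n^\star).
\]

\begin{remark}\rm
For $p=1$ this is the estimator in (\ref{old}). For $p=0$ it is the kernel estimator of Guessoum and Ould Sa\"id (2008).
\end{remark}

\section{Assumptions and Main results}

We estimate $\mu$ on a compact interval, taken to be $\CC=[0,1]$, and write $\|\cdot\|$ for the supremum norm on $\CC$. Let $\tau$ be the upper endpoint of the law of $Z$. With $\ell=\lceil\nu\rceil-1$, let $\Sigma(\nu,L)$ be the class of $\ell$ times differentiable functions on $\mathbb R$ such that $|\mu^{(\ell)}(x)-\mu^{(\ell)}(y)|\le L|x-y|^{\nu-\ell}$.

\begin{itemize}
\item[A1.] $C$ is independent of $(X,Z)$, $\PP(Z=C)=0$, $0<\tau<\infty$ and $g:=\PP(C\ge\tau)>0$.
\item[A2.] $K$ vanishes outside $[-1,1]$, is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $K\ge k_0$ on $[-b,b]$ for some $k_0,b\in(0,1]$. We normalize it by $K(0)=1$.
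\item[A3.] The support of $P$ contains $\CC$.
\item[A4.] $\mu\in\Sigma(\nu,L)$, where $0<\nu\le p+1$ and $L>0$.
\end{itemize}

\noindent{\sf Remarks on the Assumptions.}\\
A1 holds in the setting of (\ref{old}), where $Z$ is a bounded lifetime with a density. It implies that $\varepsilon_i=Z_i^\star-\mu(X_i)$ satisfies $\E[\varepsilon_i|X_i]=0$ and $|\varepsilon_i|\le\tau/g$. A2 covers the uniform, triangular, Epanechnikov, biweight and tricube kernels. It is a shape restriction that Bouhadjera {\it et al.} do not state, and it excludes the Gaussian kernel, although their bias argument also uses compact support. A3 is necessary for $\mu$ to be identifiable on $\CC$, and it allows $\CC$ to be the whole support. No feature of the conditional law of $Z$ other than its mean has to be continuous in $x$.

\medskip
The design enters the rate as follows. Let $\DD_j$ be the set of the $2^j$ open dyadic subintervals of $\CC$ of length $2^{-j}$, called the cells of level $j$. For $n\ge16$ define
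\begin{equation}\label{phi}
\Phi_j(t)=\sum_{I\in\DD_j}e^{-tP(I)},\qquad \Phi_j(t_{j,n})=\frac1{\log n},\qquad s_{j,n}=\sqrt{\frac{t_{j,n}}n}.
\end{equation}
By A3 the middle equation has a unique solution $t_{j,n}$, and $s_{j,n}\to0$ for fixed $j$. Since $\Phi_j\le\Phi_{j+1}$, the number $t_{j,n}$ is nondecreasing in $j$, as it is in $n$. We shall often use that
\begin{equation}\label{facts}
\Phi_j(at)\le\Phi_j(t)^a\ \ (a\ge1),\qquad t_{j,n}P(I)\ge\log\log n\ge1\ \ (I\in\DD_j),\qquad t_{j,n}\ge2^j.
\end{equation}
The last inequality holds because some cell has mass at most $2^{-j}$.

Let $\gamma=b/(2p+1)$. For $0<h\le1$ let $j(h)$ be the least $j$ with $2^{-j}\le\gamma h$, and put
\[
s_n(h)=s_{j(h),n},\qquad \Delta(h)=\max_{I\in\DD_{j(h)}}\frac{P\{y:\operatorname{dist}(y,I)\le3h\}}{P(I)}.
\]
Set $\theta=0$ if $\nu\ge p$, and $\theta=(p-\nu)/(2p)$ if $\nu<p$. The word \emph{eventually} means: with probability one, for all sufficiently large $n$. Unless otherwise stated, $M$ denotes a constant depending only on $K,p,\nu,\tau,g$, which may change from line to line.

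\begin{theorem}\label{t1}
Under A1--A4 there is $c_0=c_0(K,p)>0$ such that, eventually, for all $h\in(0,1]$ with $s_n(h)\le c_0$,
\[
\|\widehat\mu_h-\mu\|\le M\big\{Lh^\nu\Delta(h)^\theta+s_n(h)\big\}.
\]
In particular, if $p\le\nu\le p+1$, the bound is $M\{Lh^\nu+s_n(h)\}$ for every design.
\end{theorem}

Call $h\in(0,1]$ \emph{admissible} if $s_n(h)\le c_0$. By linearity,
\[
\widehat\mu_h(x)-\mu(x)=\mathcal B_1(x)+\mathcal B_2(x)+\mathcal B_3(x),
\]
where
\[
\mathcal B_1(x)=\LL_{x,h}\big((\mu(X_i))_i\big)-\mu(x),\quad
\mathcal B_2(x)=\LL_{x,h}\big((\widehat Z_i^\star-Z_i^\star)_i\big),\quad
\mathcal B_3(x)=\LL_{x,h}\big((\varepsilon_i)_i\big).
\]
Theorem \ref{t1} rests on four propositions. The first is deterministic.

\begin{proposition}\label{p1}
Assume A2 and A4 with $\nu\ge p$. Whenever (\ref{ls}) has a unique minimizer, $|\mathcal B_1(x)|\le e^2Lh^\nu$.
\end{proposition}

\begin{proposition}\label{p2}
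Under A1--A3, eventually, for all admissible $h$, all $x\in\CC$ and all $z\in\mathbb R^n$, the minimizer of (\ref{ls}) is unique and
\[
|\LL_{x,h}(z)|\le M\min\Big\{s_n(h)\Big(\frac{\sum_iz_i^2}{\log\log n}\Big)^{1/2},\ \Delta(h)^{1/2}\max_i|z_i|\Big\}.
\]
\end{proposition}

\begin{proposition}\label{p3}
Under A1, eventually, $\sum_{i=1}^n(\widehat Z_i^\star-Z_i^\star)^2\le M\log\log n$.
\end{proposition}

\begin{proposition}\label{p4}
Under A1--A3, eventually, $\|\mathcal B_3\|\le Ms_n(h)$ for all admissible $h$.
\end{proposition}

We now optimize the bandwidth. Write $r_j=2^{-j\nu}$ and
\begin{equation}\label{rho}
\rho_n=\min_{j\ge0}\,\max(r_j,s_{j,n}).
\end{equation}
This sequence depends only on $P$ and $\nu$, and tends to $0$. It can be reached without knowing $P$. For $N=2^k\le n<2N$, let $N_I$ be the number of $i\le N$ with $X_i\in I$. Let $\hat\jmath$ be the largest $j\le k$ such that
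\[
\Psi_j:=\sum_{I\in\DD_j}\exp(-r_j^2N_I)\le\frac1{\log N},
\]
with $\hat\jmath=0$ if there is none, and put $\hat h=\min(1,2^{-\hat\jmath}/\gamma)$.

\begin{theorem}\label{t2}
(i) Under A1--A4 with $p\le\nu\le p+1$,
\[
\limsup_{n\to\infty}\frac{\|\widehat\mu_{\hat h}-\mu\|}{\rho_n}\le M(1+L)\qquad a.s.
\]
(ii) Let $\nu,L,\tau>0$. There is $c=c(\nu,L,\tau)>0$ with the following property. For every design $P$ satisfying A3, every $G$ with $\Gb(\tau-)>0$ and every sequence of estimators $T_n$, there is a conditional law of $Z$ given $X$, not depending on $n$, such that A1 and A4 hold and
\[
\limsup_{n\to\infty}\frac{\|T_n-\mu\|}{\rho_n}\ge c\qquad a.s.
\]
This remains true if $T_n$ may use $P$, $G$ and the uncensored lifetimes $Z_1,\dots,Z_n$.
\end{theorem}

To compare with (\ref{old}), consider the condition
\begin{equation}\label{low}
\inf\{P(I)/|I|:\ I\subset\CC\text{ a nonempty open interval}\}>0.
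\end{equation}

\begin{coro}\label{c1}
Assume A1, A2, A4 and (\ref{low}), with $p=1$. There is a constant $A$ such that, eventually, for all $h\in[A\log n/n,1]$,
\[
\|\widehat\mu_h-\mu\|\le A\Big\{h^{\min(\nu,(3\nu-1)/2)}+\sqrt{\frac{\log(1/h)+\log\log n}{nh}}\Big\}.
\]
If moreover $P$ has a bounded density on a neighbourhood of $\CC$, the first term may be replaced by $h^\nu$ for all $\nu\in(0,2]$.
\end{coro}

A compact set on which a continuous density is positive is covered by finitely many compact intervals with the same property. So the last statement contains (\ref{old}) for the kernels of A2. Condition (\ref{low}) is also exactly what is needed for the rate of Stone (1982).

\begin{coro}\label{c2}
In the setting of Theorem \ref{t2}(i), condition (\ref{low}) implies $\|\widehat\mu_{\hat h}-\mu\|=O_{a.s.}((\log n/n)^{\nu/(2\nu+1)})$. If A3 holds but (\ref{low}) fails, no estimator has this almost sure rate for all conditional laws satisfying A1 and A4.
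\end{coro}

Finally, the loss in Corollary \ref{c1} for $\nu<1$ is real, and its exponent is sharp.

\begin{theorem}\label{t3}
Assume A2, $p=1$ and $0<\nu<1$. Let $h_n\to0$ with $nh_n\to\infty$, and let $0<\epsilon_n\to0$. There is a design with a density at least $1/2$ on $\CC$ such that, for $Z=\mu(X)=L|X|^\nu$ observed without censoring,
\[
\limsup_{n\to\infty}\frac{\|\widehat\mu_{h_n}-\mu\|}{\epsilon_nh_n^{(3\nu-1)/2}}=\infty\qquad a.s.
\]
\end{theorem}

Thus, if $h_n\to0$ and $nh_n/\log n\to\infty$, the local linear estimator is uniformly strongly consistent under (\ref{low}) when $\nu>1/3$, and its error can be unbounded when $\nu<1/3$. For $\nu<1$, Theorem \ref{t2} shows that degree $p=0$ is the one which is optimal for all designs.

\section{Examples}

In this section the constants may depend on $P$.

\medskip
\noindent{\it A contaminated uniform design.} Let $P$ be the average of the uniform law on $\CC$ and an arbitrary probability measure. Then (\ref{low}) holds. For $1\le\nu\le2$ the local linear estimator satisfies (\ref{old}), however strongly the second component is clustered.

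\medskip
\noindent{\it A density with a zero.} Let $P$ have a density of order $|x-x_0|^\beta$ on $\CC$, with $x_0\in\CC$ and $\beta>0$. The $l$-th nearest cell to $x_0$ has mass of order $2^{-j(1+\beta)}l^\beta$. With $v=t2^{-j(1+\beta)}$ we get $e^{-c'v}\le\Phi_j(t)\le\sum_{l\ge1}e^{-cvl^\beta}$. Hence $t_{j,n}\asymp2^{j(1+\beta)}\log\log n$ and
\[
\rho_n\asymp\Big(\frac{\log\log n}n\Big)^{\nu/(2\nu+1+\beta)}.
\]
The optimal almost sure uniform rate therefore has an iterated logarithm in place of $\log n$.

\medskip
\noindent{\it A singular design.} Let the binary digits of $X$ be independent and equal to $1$ with probability $q\in(0,1/2)$. This law is singular and is not doubling. With $v=tq^j$ and $\lambda=(1-q)/q$ we have $\Phi_j(t)=\sum_l\binom jl e^{-v\lambda^l}$. Since $\lambda^l\ge1+l(\lambda-1)$,
\[
e^{-v}\le\Phi_j(t)\le e^{-v}\big(1+e^{-(\lambda-1)v}\big)^j.
\]
So $t_{j,n}\asymp q^{-j}\log\log n$ for $j\le\log_2n$, and $\rho_n\asymp(\log\log n/n)^{\nu/(2\nu+\log_2(1/q))}$.

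\section{Proofs and Auxiliary results}

In the proofs of the propositions and of Theorem \ref{t2}(i), $N=2^k\le n<2N$ and $k$ is large. We begin with a standard maximal inequality.

\begin{lemma}\label{l1}
Let $(V_i,\xi_i)$ be i.i.d.\ pairs of real random variables with $|\xi_1|\le a$ and $\E\xi_1^2\le\sigma^2$. For $y>0$, with probability at least $1-4e^{-y}$,
\[
\Big|\sum_{i\le n}\big(\xi_i\one_I(V_i)-\E[\xi_1\one_I(V_1)]\big)\Big|\le8\big(\sigma\sqrt{2Ny}+ay\big)
\]
for all $n\le2N$ and all intervals $I$.
\end{lemma}

\pf{Lemma \ref{l1}} Let $D_n$ be the supremum of the left side over $I=(-\infty,t]$, $t\in\mathbb Q$. The supremum over all intervals is at most $2D_n$. Let $\eta_i$ be independent random signs and $0<2\lambda a\le1$. Symmetrization, and then L\'evy's inequality applied conditionally with the terms ordered by $V_i$, give
\[
\E e^{\lambda D_{2N}}\le2\,\E\exp\Big(2\lambda\Big|\sum_{i\le2N}\eta_i\xi_i\Big|\Big)\le4\big(\E\cosh2\lambda\xi_1\big)^{2N}\le4e^{8N\lambda^2\sigma^2}.
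\]
Take $2\lambda=\min\{1/a,\sqrt{y/(2N\sigma^2)}\}$. Since $e^{\lambda D_n}$ is a submartingale, Doob's inequality yields $\PP(\max_{n\le2N}D_n>2y/\lambda)\le4e^{-y}$. \fin

\pf{Proposition \ref{p3}} The risk set may die out near $\tau$, so we do not use a uniform rate for $\Gb_n$ on $[0,\tau]$. We use two published facts. First, Theorem 1.1 of Stute and Wang (1993), applied with the roles of $Z$ and $C$ exchanged, shows that if their laws have no common atom, then $\Gb_n(\tau_Y-)\to\Gb(\tau_Y-)$ a.s., where $\tau_Y$ is the upper endpoint of the law of $Y$. Here $\tau_Y=\tau$ and the limit is $g$. Hence, eventually,
\begin{equation}\label{km0}
|\widehat Z_i^\star-Z_i^\star|\le\frac{2\tau}{g^2}\,|\Gb_n(Y_i-)-\Gb(Y_i-)|,\qquad i\le n.
\end{equation}
Second, let $\Lambda(du)=G(du)/\Gb(u-)$ and $\mathcal M(du)=\mathcal N(du)-R(u)\Lambda(du)$. The Duhamel identity (Gill (1980), Section 3.2) states that, for $t\le\tau$ with $R(t)>0$,
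\begin{equation}\label{duh}
1-\frac{\Gb_n(t-)}{\Gb(t-)}=\int_{[0,t)}\frac{\Gb_n(u-)}{\Gb(u)R(u)}\,\mathcal M(du).
\end{equation}
The integrand is nondecreasing in $u$, because the relative drop of $\Gb_n$ at any time is at most that of $R$.

Let $S(t)=\PP(Y\ge t)$ and, for $l\ge0$,
\[
U_l=\{t\in[0,\tau]:S(t)\le2^{-l}\},\quad F_l=U_l\setminus U_{l+1},\quad\lambda_l=\Lambda(F_l),\quad v_l=N2^{-l}.
\]
The sets $U_l$ and $F_l$ are intervals, possibly empty. We have $\PP(Y\in U_l)\le2^{-l}$ and $\sum_l\lambda_l\le1/g$. As $\PP(Z=C)=0$, we also have $\E\mathcal N(I)=n\int_IS\,d\Lambda$.

Put $y=3\log k$ and let $l^*$ be the largest $l$ with $v_l\ge10^4y$. For each $l\le l^*$ apply Lemma \ref{l1} with $V=Y$, once to $\xi=\one_{U_l}(Y)$ and once to $\xi=(1-\delta)\one_{F_l}(Y)$. The total failure probability is at most $8(k+1)k^{-3}$, which is summable in $k$. So eventually, for all $l\le l^*$,
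\begin{gather*}
\sup_{U_l}|R-nS|\le12\sqrt{v_ly}\le v_l/4,\qquad\#\{i\le n:Y_i\in U_l\}\le3v_l,\\
\sup_{I\subset F_l}|\mathcal N(I)-\E\mathcal N(I)|\le12\big(\sqrt{v_l\lambda_ly}+y\big),
\end{gather*}
where $I$ runs over intervals. In particular $R\ge v_l/4$ on $F_l$. Since $\mathcal M(I)=\mathcal N(I)-\E\mathcal N(I)-\int_I(R-nS)\,d\Lambda$ and $\lambda_l\le\sqrt{\lambda_l/g}$,
\[
d_l:=v_l^{-1}\sup_{I\subset F_l}|\mathcal M(I)|\le M\big(\sqrt{\lambda_ly/v_l}+y/v_l\big).
\]
On $F_m$ the integrand of (\ref{duh}) is at most $4/(gv_m)$. It is the integral of the indicators of its upper level sets, which are intervals. Therefore
\[
|\Gb_n(t-)-\Gb(t-)|\le\frac4g\sum_{m\le l}d_m,\qquad t\in F_l,\ l\le l^*.
\]
Now $\sqrt{v_l}\sum_{m\le l}d_m=\sum_{m\le l}2^{-(l-m)/2}\sqrt{v_m}\,d_m$. Young's convolution inequality gives
\[
\sum_{l\le l^*}v_l\Big(\sum_{m\le l}d_m\Big)^2\le M\sum_{m\le l^*}v_md_m^2\le M\sum_{m\le l^*}\Big(\lambda_my+\frac{y^2}{v_m}\Big)\le My.
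\]
This bounds the contribution of the observations in $F_0\cup\dots\cup F_{l^*}$. The others lie in $U_{l^*}$, so there are at most $3v_{l^*}\le My$ of them, and each contributes at most $(2\tau/g^2)^2$ by (\ref{km0}). As $y\le M\log\log n$, the proof is complete. \fin

\pf{Propositions \ref{p2} and \ref{p4}} A \emph{block} of level $j$ is the closure $J$ of a union of $2p+1$ consecutive cells of that level. Let $q_J$ be the least mass of these cells, and let $W_J$ be the set of points within distance $2|J|/b$ of $J$. Each cell belongs to at most $2p+1$ blocks, so
\begin{equation}\label{blocks}
\sum_{J\text{ of level }j}e^{-tq_J}\le(2p+1)\Phi_j(t).
\end{equation}
For an interval $I$, define the quadratic form $Q_I(\pi)=\int_I\pi^2dP$ on $\Pi$. These forms may be very ill-conditioned, but few of them are essentially different. We show this by doubling determinants, a device used for linear bandits by Abbasi-Yadkori, P\'al and Szepesv\'ari (2011).

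\begin{lemma}\label{l2}
For every block $J$,
\begin{equation}\label{norming}
\sup_{W_J}\pi^2\le MQ_J(\pi)/q_J,\qquad\pi\in\Pi.
\end{equation}
Moreover, there is a family $\mathcal E$ of at most $M\log^2(2/q_J)$ intervals, each containing $J$ and contained in $W_J$, such that every interval $I$ with $J\subset I\subset W_J$ lies in some $E\in\mathcal E$ with $Q_E\le3Q_I$. Here $M$ depends only on $p$ and $b$.
\end{lemma}

\pf{Lemma \ref{l2}} In the closures of the first, third, \dots, $(2p+1)$-th cells of $J$, choose points $y_0,\dots,y_p$ at which $|\pi|$ is least. Then $q_J\pi(y_l)^2\le Q_J(\pi)$. The points are at least $2^{-j}$ apart and $|W_J|\le M2^{-j}$, so Lagrange's formula gives (\ref{norming}).

Consider the intervals $I$ with $J\subset I\subset W_J$ which extend $J$ only to the right. They are totally ordered by inclusion. By (\ref{norming}), $D(I)=\det Q_I/\det Q_J$ lies in $[1,(M/q_J)^{p+1}]$. Divide these intervals into classes according to the value of $\lfloor\log_2D(I)\rfloor$. There are at most $M\log(2/q_J)$ classes.

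Let $E$ be the union of a class. It is the union of an increasing sequence of members, so monotone convergence gives $D(E)\le2D(I)$ for every member $I$. The eigenvalues of $Q_E$ relative to $Q_I$ are at least $1$ and have product at most $2$. Thus $Q_E\le2Q_I$.

Do the same on the left, and let $\mathcal E$ consist of the unions $E_-\cup E_+$ of a left and a right interval so obtained. A general $I$ is the union of a left extension $I_-$ and a right extension $I_+$ of $J$. For the corresponding $E=E_-\cup E_+$,
\[
Q_E-Q_I=(Q_{E_-}-Q_{I_-})+(Q_{E_+}-Q_{I_+})\le Q_{I_-}+Q_{I_+}\le2Q_I.
\]
\fin

\begin{lemma}\label{l3}
There is $c_1=c_1(p,b)\in(0,1]$ with the following property. Let $J$ be a block and $1\le y\le c_1Nq_J$. With probability at least $1-Mk^2e^{-y}$, for all $n\in[N,2N)$, all $\pi\in\Pi$ and all intervals $I,I'$ with $I\cup J\subset I'\subset W_J$,
\begin{gather}
\tfrac n2\,Q_{I'}(\pi)\le\sum_{i\le n}\one_{I'}(X_i)\pi(X_i)^2\le2n\,Q_{I'}(\pi),\label{gram}\\
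\Big|\sum_{i\le n}\one_I(X_i)\pi(X_i)\varepsilon_i\Big|\le M\sqrt{ny\,Q_{I'}(\pi)}.\label{noise}
\end{gather}
\end{lemma}

\pf{Lemma \ref{l3}} Since $q_J\ge1/N$, the family $\mathcal E$ has at most $Mk^2$ members. For $E\in\mathcal E$ choose a basis $\pi_0,\dots,\pi_p$ of $\Pi$ which is orthonormal for $Q_E$. By (\ref{norming}), $\pi_l^2\le M/q_J$ on $E$. Apply Lemma \ref{l1} with $V=X$ to all the variables
\[
\one_E(X)\pi_l(X)\pi_m(X)\qquad\text{and}\qquad\one_E(X)\pi_l(X)\varepsilon.
\]
For the first kind we may take $a=\sigma^2=M/q_J$, so the deviations are at most
\[
M\big(\sqrt{Ny/q_J}+y/q_J\big)\le M\sqrt{c_1}\,N,
\]
with $M$ depending only on $p$ and $b$. For the second kind the expectations vanish and we may take $\sigma=M$ and $a=M/\sqrt{q_J}$, so the sums are at most $M\sqrt{Ny}$.

Given $I'$, take $E\supset I'$ with $Q_E\le3Q_{I'}$ and expand $\pi$ in its basis. The squares of the coefficients add up to $Q_E(\pi)\le3Q_{I'}(\pi)$. This gives (\ref{noise}). It also shows that the sum in (\ref{gram}) differs from $nQ_{I'}(\pi)$ by at most $M\sqrt{c_1}\,NQ_{I'}(\pi)$, which gives (\ref{gram}) when $c_1$ is small. \fin

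We return to the propositions. Apply Lemma \ref{l3} with $y=y_J:=5t_{j,N}q_J$ to every block of every level $j$ such that $5t_{j,N}\le c_1N$. By (\ref{facts}), $y_J\ge1$ and these levels satisfy $j\le k$. By (\ref{facts}) and (\ref{blocks}), the total failure probability is at most $Mk^3(\log N)^{-5}$, which is summable in $k$. So eventually (\ref{gram}) and (\ref{noise}) hold for all these blocks.

Put $c_0=\sqrt{c_1/10}$. Let $h$ be admissible, $j=j(h)$ and $x\in\CC$. Then $5t_{j,N}\le5c_0^2n\le c_1N$. As $2^j\ge2p+1$, some block $J$ of level $j$ contains $x$, and $bh/2<|J|\le bh$. Hence $K_i\ge k_0$ when $X_i\in J$, and $K_i=0$ when $X_i\notin W_J$. Write $|\pi|_K^2=\sum_iK_i\pi(X_i)^2$. By (\ref{norming}) and (\ref{gram}) with $I'=J$,
\begin{equation}\label{coerc}
\sup_{W_J}|\pi|\le\frac{M|\pi|_K}{\sqrt{nq_J}},\qquad\pi\in\Pi.
\end{equation}
So the minimizer of (\ref{ls}) is unique. Being an orthogonal projection, it satisfies $|\pi_z|_K^2\le\sum_iK_iz_i^2$. The first bound of Proposition \ref{p2} follows, since $q_J\ge\log\log n/t_{j,n}$. For the second, note that $W_J$ lies within distance $3h$ of each cell of $J$. Thus (\ref{gram}) with $\pi=1$ gives $\sum_iK_i\le2nP(W_J)\le2n\Delta(h)q_J$.

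For Proposition \ref{p4}, let $I_u=\{v:K((v-x)/h)>u\}$, $0<u<1$. By A2 this is an interval containing $x$, so $I_u'=I_u\cup J$ is an interval in $W_J$. Moreover
\[
K_i=\int_0^1\one_{I_u}(X_i)\,du,\qquad\int_0^1\one_{I_u'}(X_i)\,du\le(1+1/k_0)K_i.
\]
By (\ref{noise}), (\ref{gram}) and Jensen's inequality, for all $\pi\in\Pi$,
\[
\Big|\sum_iK_i\pi(X_i)\varepsilon_i\Big|\le M\sqrt{y_J}\int_0^1\Big(\sum_i\one_{I_u'}(X_i)\pi(X_i)^2\Big)^{1/2}du\le M\sqrt{y_J}\,|\pi|_K.
\]
For the fit $\pi_\varepsilon$ to the vector $(\varepsilon_i)$, the normal equations show that the left side equals $|\pi_\varepsilon|_K^2$. Hence $|\pi_\varepsilon|_K\le M\sqrt{y_J}$, and (\ref{coerc}) gives $|\mathcal B_3(x)|\le M\sqrt{t_{j,N}/n}\le Ms_n(h)$. \fin

\pf{Proposition \ref{p1}} We use the observation of Jacobi (1841) that a least squares fit is an average of exact fits. Let $S$ run over the sets of $p+1$ indices with distinct $X_i$ and $K_i>0$. Let $V_S$ be the corresponding Vandermonde matrix, and let $\pi_{z,S}\in\Pi$ interpolate $z$ on $S$. Solve the normal equations by Cramer's rule and expand both determinants by the Cauchy--Binet formula. This gives
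\[
\pi_z=\frac{\sum_Sw_S\,\pi_{z,S}}{\sum_Sw_S},\qquad w_S=(\det V_S)^2\prod_{i\in S}K_i>0.
\]
Let $\varphi$ be $\mu$ minus its Taylor polynomial of degree $\ell\le p$ at $x$. The fit reproduces polynomials, so $\mathcal B_1(x)=\pi_z(x)$ with $z_i=\varphi(X_i)$. On $[x-h,x+h]$ we have $|\varphi^{(m)}|\le Lh^{\nu-m}$ for $0\le m\le p$. When $m=p=\nu$, this is to be read as saying that $\varphi^{(p-1)}$ is $L$-Lipschitz. So the divided differences of $\varphi$ of order $m\le p$ in this interval are at most $Lh^{\nu-m}/m!$ in absolute value, however close the nodes are. By Newton's interpolation formula,
\[
|\pi_{z,S}(x)|\le\sum_{m=0}^p\frac{Lh^{\nu-m}}{m!}(2h)^m\le e^2Lh^\nu
\]
for every $S$, and the same bound holds for the average. \fin

\pf{Theorem \ref{t1}} Propositions \ref{p2} and \ref{p3} give $\|\mathcal B_2\|\le Ms_n(h)$, and Proposition \ref{p4} bounds $\mathcal B_3$. If $\nu\ge p$, Proposition \ref{p1} finishes the proof.

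Let $\nu<p$. Take a smooth compactly supported $\psi$ with integral $1$ and vanishing moments of orders $1,\dots,p$, and put $\mu_a(x)=\int\psi(v)\mu(x-av)\,dv$. Subtracting the Taylor polynomial of $\mu$ at $x$ gives $|\mu_a-\mu|\le MLa^\nu$ and $|\mu_a^{(p)}|\le MLa^{\nu-p}$. Apply Proposition \ref{p1} to $\mu_a\in\Sigma(p,MLa^{\nu-p})$, and the second bound of Proposition \ref{p2} to $\mu-\mu_a$. Since $\Delta(h)\ge1$,
\[
\|\mathcal B_1\|\le ML\big(a^{\nu-p}h^p+\Delta(h)^{1/2}a^\nu\big).
\]
Choose $a=h\Delta(h)^{-1/(2p)}$. \fin

\pf{Theorem \ref{t2}(i)} By (\ref{facts}), $t_{j,N}\le t_{j,n}\le2t_{j,N}$. In particular $\rho_N\le\sqrt2\rho_n$.

We first show that $\hat\jmath$ is not too small. Let $j^*$ be the largest $j$ with $r_j\ge4\rho_N$; it tends to infinity with $k$. The minimum defining $\rho_N$ is attained at a level above $j^*$, so $s_{j^*,N}\le\rho_N\le r_{j^*}/4$. By (\ref{facts}), $j^*\le k$. For $0<u\le1$ we have $\E e^{-uN_I}\le e^{-NuP(I)/2}$, whence
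\[
\E\Psi_{j^*}\le\Phi_{j^*}(Nr_{j^*}^2/2)\le\Phi_{j^*}(8t_{j^*,N})\le(\log N)^{-8}.
\]
By Markov's inequality and the Borel--Cantelli lemma, eventually $\hat\jmath\ge j^*$, and so $r_{\hat\jmath}\le M\rho_n$.

Next let $j^*\le j\le k$, $u=r_j^2$ and $t=t_{j,N}$, and suppose that $t>8Nu$. For large $k$ we have $u\le1/12$. Call a cell $I\in\DD_j$ bad if $uN_I>tP(I)/2$. Since $\E e^{N_I}\le e^{2NP(I)}$, this has probability at most $e^{-tP(I)/(4u)}\le(\log N)^{-3}$. By Markov's inequality, except with probability $2(\log N)^{-3}$, the bad cells contribute at most half of $\Phi_j(t)=1/\log N$. In that case
\[
\Psi_j\ge\sum_{I\text{ not bad}}e^{-tP(I)/2}\ge(2\log N)^{-1/2}>1/\log N,
\]
so $j\ne\hat\jmath$. The failure probabilities are summable over $j\le k$ and $k$. Thus eventually $t_{\hat\jmath,N}\le8Nr_{\hat\jmath}^2$, and $s_{\hat\jmath,n}\le4r_{\hat\jmath}\le M\rho_n$. Eventually also $j(\hat h)=\hat\jmath$, so $\hat h$ is admissible and Theorem \ref{t1} applies. \fin

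\pf{Theorem \ref{t2}(ii)} The bound is individual in the sense of Antos, Gy\"orfi and Kohler (2000). As in Duchi and Haque (2024), who treat a scalar parameter, the iterated logarithm comes from accumulating testing errors over scales.

\smallskip
{\it Step 1: a divergent series.} Let $m_j$ be the least $n\ge16$ with $s_{j,n}\le r_j$. This sequence is nondecreasing and tends to infinity. Put $n_j=m_{j-1}$, so that
\begin{equation}\label{times}
\rho_{n_j}\le r_{j-1}=2^\nu r_j.
\end{equation}
We claim that
\begin{equation}\label{div}
\sum_j\sum_{I\in\DD_j}\exp\big(-n_jr_j^2P(I)/4\big)=\infty.
\end{equation}
Write $u_j=\log m_j$. For large $j$, the minimality of $m_j$ gives $\Phi_j((m_j-1)r_j^2)>1/u_j$. Also $n_j/(4(m_j-1))\le m_{j-1}/(2m_j)\le1/2$. By the first inequality of (\ref{facts}), the inner sum in (\ref{div}) is at least
\[
b_j:=\exp\Big(-\frac{m_{j-1}}{2m_j}\log u_j\Big)\ge u_j^{-1/2}.
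\]
Suppose that $\sum b_j<\infty$. Then $b_j\to0$, so $m_j/m_{j-1}\le\log u_j$ for large $j$. Hence $u_j-u_{j-1}\le\sqrt{u_j}$ and $\sqrt{u_j}-\sqrt{u_{j-1}}\le1$. Thus $\sqrt{u_j}=O(j)$ and $\sum b_j=\infty$, a contradiction. This proves (\ref{div}).

By compactness there is $x_0\in\CC$ such that (\ref{div}) still diverges when restricted to the cells contained in any given neighbourhood of $x_0$. Indeed, otherwise finitely many open sets with convergent sums would cover $\CC$, and every small enough cell would lie in one of them.

\smallskip
{\it Step 2: a submodel.} For $f:\mathbb R\to[0,1/4]$, let $\PP_f$ be the law under which, given $X=x$, the lifetime is uniform on $[\tau/2,\tau]$ with probability $1/2+f(x)$ and uniform on $[0,\tau/2]$ otherwise, while $X\sim P$ and $C\sim G$ is independent of $(X,Z)$. Then A1 holds and $\mu=\tau(1+f)/2$. After an affine change we regard $T_n$ as an estimator of $f$.

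The likelihood ratio of one triple $(X,Z,C)$ under $\tilde f$ against $f$ has second moment $1+\int(\tilde f-f)^2/(1/4-f^2)\,dP$. So, by the Cauchy--Schwarz inequality, every event $E$ determined by the first $n$ triples satisfies
\begin{equation}\label{chi}
\PP_{\tilde f}(E)^2\le\PP_f(E)\exp\Big(6n\int(\tilde f-f)^2dP\Big).
\end{equation}
Fix a smooth $\phi$ supported in $[-1/8,1/8]$, with $0\le\phi\le1=\phi(0)$. For $I\in\DD_j$ let $a_I$ be the midpoint of an open half of $I$ which does not contain $x_0$, and put
\[
f_I(x)=\eta\,r_j\,\phi(2^j(x-a_I)).
\]
The support of $f_I$ is a compact subset of $I\setminus\{x_0\}$. Choose $\eta=\eta(\nu,L,\tau)\le1/5$ so small that all $f_I$ belong to $\Sigma(\nu,L/\tau)$. If $f$ is a sum of such functions with distinct levels and disjoint supports, then $\mu\in\Sigma(\nu,L)$. Indeed, the series converges uniformly with its first $\ell$ derivatives, and at most two terms contribute to any increment. With $\zeta=\eta(1-2^{-\nu})/2$, evaluation at $a_I$ shows that
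\begin{equation}\label{sep}
\|f_I-f_{I'}\|\ge2\zeta r_j\qquad\text{if }I\in\DD_j,\ I'\in\DD_{j'},\ j'\ge j,\ I'\ne I.
\end{equation}

{\it Step 3: one perturbation that the estimator misses.} Let $f$ be a finite sum as above, and let $U$ be a neighbourhood of $x_0$ disjoint from its support. Fix any level $j_0\ge1$. For each cell $I\subset U$ of level $j\ge j_0$, let
\[
E_I=\big\{\|T_{n_l}-f-f_I\|<\zeta r_l\ \text{ for all }l=j_0,\dots,j\big\}.
\]
This event is determined by the first $n_j$ triples. By (\ref{sep}) these events are pairwise disjoint, across all levels. Since $6\eta^2\le1/4$, (\ref{chi}) gives
\[
\sum_{j\ge j_0}\ \sum_{I\in\DD_j,\,I\subset U}\PP_{f+f_I}(E_I)^2\exp\big(-n_jr_j^2P(I)/4\big)\le\sum_I\PP_f(E_I)\le1.
\]
By the choice of $x_0$, it follows that $\inf_I\PP_{f+f_I}(E_I)=0$.

\smallskip
{\it Step 4: iteration.} Start with $f^{(0)}=0$ and $j_1'=1$. At stage $m$, apply Step 3 to $f^{(m-1)}$ with $j_0=j_m'$. We obtain a cell $I_m$ of level $j_m\ge j_m'$, the function $f^{(m)}=f^{(m-1)}+f_{I_m}$, and an event $E_m=E_{I_m}$ with $\PP_{f^{(m)}}(E_m)\le2^{-m}$. Then choose $j_{m+1}'>j_m$ so large that $w_m=\eta r_{j_{m+1}'}$ satisfies $w_m\le\zeta r_{j_m}/2$ and $6n_{j_m}w_m^2\le1$.

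Let $f=\sum_mf_{I_m}$. The supports are disjoint, so A4 holds and $|f-f^{(m)}|\le w_m$. By (\ref{chi}), $\PP_f(E_m)\le(e2^{-m})^{1/2}$, which is summable. So $\PP_f$-almost surely, for every large $m$ there is $l\in[j_m',j_m]$ with
\[
\|T_{n_l}-f\|\ge\zeta r_l-w_m\ge\zeta r_l/2\ge2^{-\nu-1}\zeta\rho_{n_l},
\]
where we used (\ref{times}). \fin

\pf{Corollaries \ref{c1} and \ref{c2}} If $P(I)\ge c|I|$ for all cells, then $t_{j,n}\le2^j(j\log2+\log\log n)/c$. Hence $s_n(h)^2$ is at most a constant times $(\log(1/h)+\log\log n)/(nh)$, and all $h\in[A\log n/n,1]$ are admissible when $A$ is large. Also $\Delta(h)=O(1/h)$, and $\Delta$ is bounded if $P$ has a bounded density near $\CC$. For $p=1$ and $\nu<1$ we have $\nu-\theta=(3\nu-1)/2$. So Theorem \ref{t1} gives Corollary \ref{c1}. Taking $2^j$ of order $a_n=(n/\log n)^{1/(2\nu+1)}$ gives $\rho_n=O(a_n^{-\nu})$, and hence the first part of Corollary \ref{c2}.

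Conversely, suppose that $\rho_n\le Aa_n^{-\nu}$ along a subsequence. A minimizing level $j$ in (\ref{rho}) then satisfies $2^j\ge A^{-1/\nu}a_n$ and $t_{j,n}\le A^2a_n\log n$. Fix a cell $F$ of any level. For large $n$ it contains $m=2^j|F|$ cells of level $j$, and Jensen's inequality gives $1\ge\Phi_j(t_{j,n})\ge m\exp(-t_{j,n}P(F)/m)$. Therefore
\[
\frac{P(F)}{|F|}\ge\frac{2^j\log(2^j|F|)}{t_{j,n}}\ge\frac{A^{-2-1/\nu}}{2\nu+1}-o(1).
\]
Every open interval in $\CC$ contains a cell of at least a quarter of its length, so (\ref{low}) holds. Thus, if (\ref{low}) fails, then $\rho_na_n^\nu\to\infty$, and Theorem \ref{t2}(ii) concludes the proof. \fin

\pf{Theorem \ref{t3}} Put $a_k=2^{-k-1}$ for $k\ge1$. Choose $n_k$ increasing so fast that, with $d_k=h_{n_k}^{3/2}$,
\[
4d_k\le1,\quad2h_{n_{k+1}}<d_k,\quad n_k\min(a_k,h_{n_k})\ge k,\quad\max\big(\epsilon_{n_k},h_{n_k}^{(1-\nu)/2}\big)\le a_k^2/k.
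\]
Let $P$ be the mixture of the uniform law on $\CC$, with weight $1/2$, and the uniform laws on $[d_k,4d_k]$, with weights $a_k$. Write $n,h,d,a$ for $n_k,h_{n_k},d_k,a_k$. By Chernoff's bounds, almost surely for all large $k$, each of $[d,2d]$ and $[3d,4d]$ contains at least $na/6$ of the points $X_1,\dots,X_n$, and $(4d,2h]$ contains at most $2nh$ of them.

Take $x=bh$. For large $k$ we have $K_i\ge k_0$ if $X_i\le4d$, and $K_i=0$ if $X_i>2h$. Hence
\[
k_0na/3\le\sum_iK_i\le n,\qquad\sum_iK_iX_i\le8nd,\qquad\sum_iK_iX_i^2\le24nd^2.
\]
The weighted mean $\overline X$ of the $X_i$ is thus at most $24h^{3/2}/(k_0a)\le x/2$. The fitted slope is
\[
\widehat\beta=\frac{\sum_{i<l}K_iK_l(X_i-X_l)(Z_i-Z_l)}{\sum_{i<l}K_iK_l(X_i-X_l)^2}.
\]
The denominator is at most $24n^2d^2$. All terms of the numerator are nonnegative, since $\mu$ increases on $\CC$. The pairs with one point in $[d,2d]$ and the other in $[3d,4d]$ contribute at least $k_0^2(na/6)^2L(3^\nu-2^\nu)d^{1+\nu}$. The weighted mean of the $Z_i$ is nonnegative. So, for some $c>0$ not depending on $k$,
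\[
\widehat\mu_h(x)\ge\widehat\beta\,(x-\overline X)\ge c\,a^2hd^{\nu-1}=c\,a^2h^{(3\nu-1)/2}.
\]
On the other hand, $\mu(x)\le Lh^\nu\le La^2h^{(3\nu-1)/2}/k$. Since $a^2\ge k\epsilon_n$, the theorem follows. \fin

\section*{Concluding remarks}

With one covariate and $1\le\nu\le2$, the local linear fit to Kaplan--Meier synthetic data adapts to the design in a strong sense. For every design under which $\mu$ is identifiable on $\CC$, it attains the best possible almost sure uniform order, and under A1 the censoring changes only the constant. For rougher functions a clustered design can make it worse than the kernel estimator, or even inconsistent. Our results determine orders and not limiting constants, and the bandwidth $\hat h$ uses the value of $\nu$. Both the interpolation bound for the bias and the ordering of intervals in Lemma \ref{l2} are one-dimensional, and we make no claim for several covariates.

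\begin{thebibliography}{99}
\bibitem{aps} Abbasi-Yadkori, Y., P\'al, D., Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. {\it Adv. Neural Inf. Process. Syst.} {\bf 24}.
\bibitem{agk} Antos, A., Gy\"orfi, L., Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. {\it J. Statist. Plann. Inference} {\bf 83}, 91--100.
\bibitem{bps} Bettinger, J., Portier, F., Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
\bibitem{bor} Bouhadjera, F., Ould Sa\"id, E., Remita, M. R. (2020). Strong consistency of the nonparametric local linear regression estimation under censorship model. arXiv:2004.02461.
\bibitem{be} Bouzebda, S., El-hadjali, T. (2020). Uniform convergence rate of the kernel regression estimator adaptive to intrinsic dimension in presence of censored data. {\it J. Nonparametr. Stat.} {\bf 32}, 864--914.
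\bibitem{dem} Dony, J., Einmahl, U., Mason, D. M. (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. {\it Austrian J. Statist.} {\bf 35}. arXiv:math/0601548.
\bibitem{dh} Duchi, J., Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. {\it Conference on Learning Theory}. arXiv:2402.08794.
\bibitem{fan} Fan, J. (1992). Design-adaptive nonparametric regression. {\it J. Amer. Statist. Assoc.} {\bf 87}, 998--1004.
\bibitem{ga} Ga\"iffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. {\it Statist. Sinica} {\bf 19}. arXiv:math/0610113.
\bibitem{gill} Gill, R. D. (1980). {\it Censoring and Stochastic Integrals.} Mathematical Centre Tracts {\bf 124}, Amsterdam.
\bibitem{go} Guessoum, Z., Ould Sa\"id, E. (2008). On nonparametric estimation of the regression function under random censorship model. {\it Statist. Decisions} {\bf 26}.
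\bibitem{hmnt} Hall, P., Marron, J. S., Neumann, M. H., Titterington, D. M. (1997). Curve estimation when the design density is low. {\it Ann. Statist.} {\bf 25}, 756--770.
\bibitem{jac} Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium. {\it J. Reine Angew. Math.} {\bf 22}, 285--318.
\bibitem{ksv} Koul, H., Susarla, V., Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. {\it Ann. Statist.} {\bf 9}, 1276--1288.
\bibitem{mv} Maillot, B., Viallon, V. (2009). Uniform limit laws of the logarithm for nonparametric estimators of the regression function in presence of censored data. {\it Math. Methods Statist.} {\bf 18}. arXiv:0709.2050.
\bibitem{sz} Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. {\it Bernoulli} {\bf 30}. arXiv:2204.05003.
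\bibitem{sg} Seifert, B., Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. {\it J. Amer. Statist. Assoc.} {\bf 91}, 267--275.
\bibitem{st} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.} {\bf 10}, 1040--1053.
\bibitem{sw} Stute, W., Wang, J.-L. (1993). The strong law under random censorship. {\it Ann. Statist.} {\bf 21}, 1591--1607.
\end{thebibliography}
\end{document}
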